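\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Global Solution of Perturbed Dual-Regularized Optimal Control Problems in Nearly Linear Work and Polylogarithmic Parallel Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that smooth nonconvex optimal control problems with dual-regularized dynamics can be solved to \emph{global} optimality in work nearly linear in the horizon, once their linear cost terms carry a small random perturbation. Let $N$ be the horizon, $d$ the number of variables per stage, $\sigma$ the relative size of the perturbation, $\eps$ the accuracy, and $\Lambda\approx\log(dN/(\sigma\eps))$. Our algorithm takes expected work $N(d\Lambda/\sigma)^{O(d)}$ and parallel time $(d\Lambda/\sigma)^{O(1)}$, and its answer is correct for every realization of the perturbation. Without a perturbation, $N(N/\eps)^{\Omega(d)}$ evaluations are necessary. We assume no convexity, controllability, rank condition, or second-order sufficiency. Instead, we prove that with high probability every optimal trajectory passes, at polylogarithmic intervals, through a block of stages on which a Riccati test certifies exponential decay of sensitivity. The algorithm also gives a starting point from which, with high probability, Newton's method reaches the global minimizer in $O(\log\log(1/\eps))$ Riccati factorizations. The factor $\sigma^{-\Omega(d)}$ is unavoidable, and for general exact dynamics the work remains exponential in $N$ despite the perturbation.
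\end{abstract}

\begin{IEEEkeywords}
Optimal Control, Global Optimization, Smoothed Analysis, Parallel Algorithms
\end{IEEEkeywords}

\section{Introduction}

\subsection{Nonconvex Optimal Control}

A discrete-time optimal control problem asks for states and controls that minimize a sum of stage costs, with consecutive stages linked by the dynamics. Nonlinear dynamics and obstacles make such problems nonconvex, and the number of local minimizers can grow exponentially with the horizon $N$.

Two families of methods are in common use. Newton-type methods solve one linear-quadratic regulator (LQR) problem per iteration. A Riccati recursion does this in $O(N)$ work, and an associative scan does it in $O(\log N)$ parallel time~\cite{scan}. These methods are very accurate, but they are local. Moreover, the standard bounds on their iteration count are proportional to the initial optimality gap~\cite{np}, which is typically of order $N$.

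Dynamic programming on a grid is global, but its discretization errors add up along the horizon. With $d$ variables per stage, accuracy $\eps$ requires a mesh of order $\sqrt{\eps/N}$ and work of order $N(N/\eps)^d$. Thus, even for small $d$, it scales poorly in both the horizon and the accuracy.

\subsection{Motivation}

Sousa-Pinto and Orban~\cite{source} study an interior-point method whose steps descend an augmented barrier-Lagrangian merit function. They reduce its Newton systems to \emph{dual-regularized} LQR problems, solve these in $O(N)$ work or $O(\log N)$ parallel time, and show that the Riccati pivots certify the inertia. Their complexity bounds concern a single iteration. We ask whether the whole nonconvex minimization can have essentially the same dependence on $N$.

Their formulation suggests why it might. Dual regularization replaces the dynamics by a quadratic penalty, so any two trajectories can be spliced at a bounded cost, whether or not the system is controllable. Where the Riccati pivots are positive with a margin, optimal trajectories also forget small changes in their boundary values exponentially fast. At such places the horizon can be cut almost without error. The difficulty is that a nonconvex problem need not have any such places. We prove that a small random perturbation creates them all along the horizon.

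\subsection{Contributions}

Our main result is Theorem~\ref{thm:main}. For fixed stage dimension and perturbation size, it computes a global $\eps$-minimizer in expected work $N\operatorname{polylog}(N/\eps)$ and parallel time $\operatorname{polylog}(N/\eps)$. The stage functions may be arbitrary smooth, time-varying, nonconvex functions, and bounds on the variables are enforced exactly. The dependence on the inverse perturbation size is polynomial. To our knowledge, this is the first such bound for nonconvex optimal control.

The theorem applies to the merit function of~\cite{source} at fixed parameters. It also applies to exact dynamics that can be solved for some of the controls, and to nonlinear smoothing problems in which measurement noise supplies the perturbation.

The proof rests on a structural result, Theorem~\ref{thm:runs}. With high probability, \emph{all} optimal trajectories on an interval of polylogarithmic length, whatever their boundary values, pass through blocks on which a Riccati test succeeds. Theorem~\ref{thm:newton} then shows that a horizon-independent number of Newton steps completes the solve. Theorems~\ref{thm:lower} and~\ref{thm:exact} show that neither the perturbation nor the regularization can simply be dropped.

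These are complexity results. We have not optimized the exponents, and the parameters used in the proofs are too large for direct implementation.

\subsection{Related Work}

Global methods with worst-case guarantees include multigrid dynamic programming~\cite{ct}, linear programming approximations for problems of small treewidth~\cite{bm}, and nonconvex dual dynamic programming~\cite{zs}. Their cost is a power of $1/\eps$ whose exponent grows with the dimension. Exact box-constrained quadratic programming is strongly NP-hard already at treewidth two~\cite{dk}. Our short-horizon solver is a form of coarse-to-fine dynamic programming~\cite{raphael}, and counting near-optimal cells is a standard way to analyze branch and bound~\cite{cluster,munos}. Used alone, that solver gives a bound of $N^{O(d)}$ in the horizon.

Exponential decay of sensitivity was established in~\cite{na,shin} and underlies parallel methods with overlapping time windows~\cite{schwarz,bhan}. That theory concerns local solutions and assumes uniform second-order and controllability or constraint regularity conditions. Our decay estimate uses the classical weighted-energy argument of Agmon~\cite{agmon}. What we add is a proof that its hypothesis holds often enough.

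We work in the smoothed analysis framework of Spielman and Teng~\cite{st}, with the bounded-density model of Beier and V\"ocking~\cite{bv}. Lemma~\ref{lem:box} is a continuous relative of the isolation lemmas in~\cite{bv,rt}. The idea that random forcing makes minimizing trajectories hyperbolic comes from the theory of random Lagrangian systems~\cite{ekms,kz}, where the results are asymptotic and concern stationary forcing of mechanical systems. Correlation decay under random costs has been used algorithmically for finite decision sets in~\cite{ggw}.

\section{Background}

\subsection{Chain Problems}

\begin{definition}\label{def:chain}
A \emph{chain problem} with horizon $N\ge1$ and stage dimension $d$ is a problem of the form
\begin{equation*}
\min_{w_0,\ldots,w_N\in[0,1]^d}\; F(w)=\sum_{i=0}^{N-1}f_i(w_i,w_{i+1})+\sum_{i=0}^N\xi_i^Tw_i,
\end{equation*}
where the $f_i$ are $C^3$ and their partial derivatives of orders one, two, and three are bounded in absolute value by $1/(8d^2)$. The problem is \emph{$\sigma$-perturbed}, for $0<\sigma\le1$, if the $f_i$ are fixed and the entries of $\xi$ are independent random variables with densities at most $1/\sigma$. An \emph{$\eps$-minimizer} is a feasible $w$ with $F(w)\le\min F+\eps$.
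\end{definition}

The derivative bound is a normalization. If the derivatives are bounded by $M\ge1$, we divide $F$, $\sigma$, and $\eps$ by $8d^2M$. The entries of $\xi$ may have arbitrary means. For instance, they may be Gaussian with standard deviation $\sigma$, or uniform on intervals of length $\sigma$.

An algorithm receives $\xi$, $\sigma$, and $\eps$. Real arithmetic and evaluations of $f_i$ and its first two derivatives have unit cost. \emph{Work} is the total number of operations, and \emph{parallel time} is the depth of the computation.

We call an index $i$ a \emph{stage} and a scalar entry of $w$ a \emph{coordinate}. Distances are in the maximum norm unless stated otherwise. For an interval $I=[s,s']$ of $|I|$ stages, a \emph{trajectory on $I$} is a point of $[0,1]^{d|I|}$, and its cost is
\begin{equation*}
F_I(w)=\sum_{i=s}^{s'-1}f_i(w_i,w_{i+1})+\sum_{i=s}^{s'}\xi_i^Tw_i .
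\end{equation*}
The Hessian $H=\nabla^2F_I$ is block tridiagonal. Each coordinate occurs in at most two of the $f_i$, so
\begin{equation}\label{eq:smooth}
|f_i(z)-f_i(z')|\le\|z-z'\|_\infty,\qquad
\|H(w)\|\le1,\qquad
\|H(w)-H(w')\|\le\|w-w'\|_\infty .
\end{equation}
The matrix bounds hold for the maximum absolute row sum and hence, by symmetry, for the spectral norm.

\begin{definition}
A trajectory on $I$ is \emph{$\tau$-optimal} if its cost is within $\tau$ of the least cost among trajectories with the same two end values. It is \emph{optimal} if it is $0$-optimal.
\end{definition}

\subsection{Optimal Control}

\begin{example}[Dual-regularized dynamics]\label{ex:dual}
Consider states $x_i$ and controls $u_i$ restricted to boxes, with smooth costs, dynamics $x_{i+1}=\phi_i(x_i,u_i)$, and stagewise constraints. Fix the multipliers, a barrier parameter $\mu>0$, and a penalty parameter $\beta>0$. In the merit function of~\cite{source}, an equality $c=0$ with multiplier $y$ contributes $yc+\frac\beta2c^2$. This includes the dynamics and the initial condition. After its slack is minimized out, an inequality $g\le0$ with multiplier $z$ contributes
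\begin{equation*}
\min_{s>0}\Big\{-\mu\log s+z(g+s)+\tfrac\beta2(g+s)^2\Big\}.
\end{equation*}
This function of $g$ is smooth, with derivative $\frac12\big(z+\beta g+\sqrt{(z+\beta g)^2+4\beta\mu}\big)$.

After rescaling, and padding the last stage, we obtain a chain problem in $w_i=(x_i,u_i)$. Its constant $M$ is polynomial in $\beta$, $\mu$, $1/\mu$, and bounds on the data and multipliers. Its Hessian has the form $P+\beta C^TC$, where $P$ is block diagonal and $C$ is the Jacobian of the dynamics and the initial condition. This is the reduced matrix of a dual-regularized LQR problem. The problem is perturbed in the sense of Definition~\ref{def:chain} if the linear cost terms are perturbed independently of the multipliers and parameters.
\end{example}

\begin{example}[Exact dynamics]\label{ex:flat}
Group a fixed number of time steps into one stage. Suppose that the resulting equation $x_{i+1}=\phi_i(x_i,u_i',u_i'')$ can be solved uniquely and smoothly for a part $u_i'$ of the controls, and that the only other hard constraints are boxes for $x_i$ and $u_i''$. Substitution gives a chain problem in $w_i=(x_i,u_i'')$ in which the dynamics hold exactly. Such a splitting of the controls exists for every controllable linear time-invariant system, by choosing independent columns of the controllability matrix. It also exists for Euler discretizations of fully actuated mechanical systems. The costs may be nonconvex.
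\end{example}

\begin{example}[Noisy data]
A tracking term $\frac12\|w_i-r_i\|_2^2$ contains the linear term $-r_i^Tw_i$, so independent noise in the reference $r$ is a perturbation of the required kind. In particular, consider maximum a posteriori estimation, over a box, of a nonlinear system with additive Gaussian process noise and full-state measurements with independent Gaussian errors. Conditionally on the true trajectory, this is already a perturbed chain problem.
\end{example}

A symmetric block tridiagonal matrix is positive-definite if and only if backward block elimination produces positive-definite pivots. We call this elimination a \emph{Riccati factorization}, and the check a \emph{Riccati test}. It costs $O(d^3)$ work per stage. For the matrix of Example~\ref{ex:dual}, the test is equivalent to the inertia certificate of~\cite{source}.

\subsection{Grids and Associative Scans}

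Given sets $S_0,\ldots,S_N$ of at most $S$ points each, minimizing $F$ over their product is a shortest path problem. Min-plus matrix multiplication is associative, so a scan solves it in $O(NS^3)$ work and $O(\log(2N)\log(2S))$ parallel time once the edge costs are known~\cite{scan}.

For a power of two $\eta\le1$, the \emph{grid of mesh $\eta$} consists of the points whose coordinates are multiples of $\eta$. Its \emph{cells} are the closed cubes of side $\eta$ with corners on the grid. A \emph{rounding} of a point replaces each coordinate by its floor or ceiling on the grid. A rounding of a point is a corner of every cell that contains the point.

\begin{lemma}\label{lem:round}
Let $w$ be a trajectory on $I$.
\begin{enumerate}
\item[(a)] Some rounding $\tilde w$ of $w$ satisfies $F_I(\tilde w)\le F_I(w)+d|I|\eta^2$.
\item[(b)] Suppose that $d|I|\eta\le1$, that $w$ is $\tau$-optimal, and that $a,b$ are grid points within $\eta$ of its end values. Then there is a $(\tau+5\eta)$-optimal grid trajectory from $a$ to $b$ whose interior stages are roundings of those of $w$.
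\end{enumerate}
\end{lemma}

\begin{proof}
Round each coordinate at random so that its mean is preserved. By~\eqref{eq:smooth},
\begin{equation*}
F_I(\tilde w)\le F_I(w)+\nabla F_I(w)^T(\tilde w-w)+\tfrac12\|\tilde w-w\|_2^2 .
\end{equation*}
Taking expectations gives (a). For (b), move the end values to $a,b$. As a function of the interior stages, $F_I$ changes by a constant plus a function bounded by $2\eta$. The new trajectory is therefore $(\tau+4\eta)$-optimal. Apply (a) to it.
\end{proof}

\section{Block Certification}\label{sec:cert}

Given $t\in(0,1]$, we set
\begin{equation}\label{eq:scales}
R=t^2/8,\qquad \delta=2tR^2,\qquad h=\text{the largest power of two with }6h\le\delta .
\end{equation}
Grids have mesh $h$ unless stated otherwise. In this section, $B=[s,s+\ell]$ is an interval with $\ell\ge4$ even and $d\ell t\le1$. We call it a \emph{block}, and we call $s+\ell/2$ and $s+\ell/2+1$ its \emph{middle stages}.

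\begin{definition}\label{def:cert}
For grid points $a,b$, fix a cheapest grid trajectory $y$ on $B$ from $a$ to $b$, called the \emph{reference trajectory}. A coordinate $c$ of an interior stage is \emph{pinned} if $|\partial_cF_B(y)|\ge3R$, and \emph{free} otherwise. The pair $(a,b)$ is \emph{certified} if
\begin{enumerate}
\item[(C1)] every grid trajectory from $a$ to $b$ of cost at most $F_B(y)+6h$ is within $R$ of $y$;
\item[(C2)] the restriction of $\nabla^2F_B(y)-2tI$ to the free coordinates is positive-definite.
\end{enumerate}
\end{definition}

A forward and a backward pass of dynamic programming give the least cost through each grid point at each stage, which decides (C1). Condition (C2) is a Riccati test. Although both conditions are checked on a coarse grid, they control optimal trajectories to exponential accuracy.

\begin{lemma}\label{lem:decay}
Let $(a,b)$ be certified and $0\le\tau\le h$. Let $w$ be $\tau$-optimal and $w'$ optimal on $B$, both with end values within $h$ of $a,b$. Then, at both middle stages $i$,
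\begin{equation*}
\|w_i-w_i'\|_\infty\le 2^{1-\ell\sqrt t/6}+\tau/R+\sqrt{2\tau/t}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\bar w$ be an optimal trajectory with the end values of $w$, and let $T$ be the box of trajectories within $2R$ of $y$. By Lemma~\ref{lem:round}(b) and (C1), each of $w,\bar w,w'$ is within $R+h$ of $y$, and so lies in $T$.

By~\eqref{eq:smooth}, throughout $T$ each pinned partial derivative has constant sign and magnitude at least $R$. Hence $\bar w$ and $w'$ have each pinned coordinate at the same bound, namely $0$ for a positive derivative and $1$ for a negative one. Also throughout $T$, the Hessian restricted to the free coordinates is at least $(2t-2R)I\succeq tI$.

We first compare $w$ with $\bar w$. Let $\hat w\in T$ be obtained from $w$ by moving the pinned coordinates to these bounds. The sign condition, first-order optimality of $\bar w$, and the Hessian bound give
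\begin{equation*}
\tau\ge F_B(w)-F_B(\bar w)\ge R\|w-\hat w\|_1+\tfrac t2\|\hat w-\bar w\|_2^2 .
\end{equation*}
Thus $\|w-\bar w\|_\infty\le\tau/R+\sqrt{2\tau/t}$.

Next, let $e=\bar w-w'$, and let $\bar H$ be the average Hessian on the segment from $w'$ to $\bar w$. For each interior coordinate $c$, optimality gives $e_c\,\partial_cF_B(\bar w)\le0\le e_c\,\partial_cF_B(w')$, so $e_c(\bar He)_c\le0$.

Let $r_c$ be the distance from the stage of $c$ to the nearer end of $B$, and put
\begin{equation*}
\alpha=\sqrt{t/2},\qquad \chi_c=(1+\alpha)^{r_c}-1 .
\end{equation*}
The vector $(\chi_ce_c)_c$ is supported on the free coordinates. Therefore
\begin{align*}
t\sum_c\chi_c^2e_c^2
&\le\sum_{c,c'}\bar H_{cc'}\chi_c\chi_{c'}e_ce_{c'}
=\sum_c\chi_c^2e_c(\bar He)_c-\frac12\sum_{c,c'}\bar H_{cc'}(\chi_c-\chi_{c'})^2e_ce_{c'}\\
&\le\frac12\sum_{c,c'}|\bar H_{cc'}|(\chi_c-\chi_{c'})^2e_c^2
\le\frac t2\sum_c(\chi_c^2+1)e_c^2 .
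\end{align*}
The last step uses the row sum bound and the fact that $|\chi_c-\chi_{c'}|\le\alpha(\chi_c+1)$ whenever $\bar H_{cc'}\ne0$. It follows that
\begin{equation*}
\sum_c\chi_c^2e_c^2\le\|e\|_2^2\le d(\ell+1)(4R)^2\le1 .
\end{equation*}
Hence $(\chi_c+1)|e_c|\le2$. At the middle stages $r_c\ge\ell/4$, and $1+\alpha\ge2^\alpha$, so $\chi_c+1\ge2^{\ell\sqrt t/6}$.
\end{proof}

Lemma~\ref{lem:decay} is useful only if $t$ is much larger than $\ell^{-2}$. The next section shows that a random perturbation permits $t$ of order $\ell^{-3/2}$. The algorithm relies on the gap between these two exponents.

\section{Perturbation Analysis}

In this section the problem is $\sigma$-perturbed. We let $G$ denote either $F$, or some $F_I$ with its two end stages fixed at deterministic values. In both cases $G$ is a function on a unit cube. For $E>0$, let $\mathcal K_E$ be the convex hull of the set $\{w:G(w)\le\min G+E\}$.

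\begin{lemma}\label{lem:box}
Fix distinct coordinates $c_1,\ldots,c_k$ and closed intervals $J_1,\ldots,J_k\subseteq[0,1]$ of positive lengths $|J_j|$. Let $\pi$ be the projection onto these coordinates. Then
\begin{equation*}
\Pr\big[J_1\times\cdots\times J_k\subseteq\pi(\mathcal K_E)\big]\le\prod_{j=1}^k\frac{2E}{\sigma|J_j|}.
\end{equation*}
\end{lemma}

\begin{proof}
Condition on all entries of $\xi$ except $\zeta=(\xi_{c_1},\ldots,\xi_{c_k})$. The function
\begin{equation*}
z\mapsto\min\{G(w):\pi(w)=z\}-\zeta^Tz
\end{equation*}
does not depend on $\zeta$. Let $\psi$ be its convex envelope on $[0,1]^k$. The convex function $\psi(z)+\zeta^Tz$ is at least $\min G$ everywhere, and at most $\min G+E$ on $\pi(\mathcal K_E)$.

Let $z^0$ be the lowest corner of $J_1\times\cdots\times J_k$, and let $z^j$ be the adjacent corner in direction $j$. On the event in question,
\begin{equation*}
\big|\psi(z^j)-\psi(z^0)+\zeta_j|J_j|\big|\le E\qquad(j=1,\ldots,k).
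\end{equation*}
This confines each $\zeta_j$ to a fixed interval of length $2E/|J_j|$. The claim follows by independence.
\end{proof}

We now describe the ways in which certification can fail. The parameters are those of~\eqref{eq:scales}.

\begin{definition}\label{def:soft}
A feasible point $y$ is \emph{soft} on a set $\Gamma$ of coordinates if there is a vector $v$ supported on $\Gamma$ such that $y+v$ is feasible, $G(y+v)\le G(y)+\delta$, and at least one of the following holds:
\begin{enumerate}
\item[(a)] $\|v\|_2\ge R$;
\item[(b)] $|v_c|=tR/2$ for some coordinate $c$ with $y_c\notin(R,1-R)$.
\end{enumerate}
As before, $c\in\Gamma$ is \emph{pinned} at $y$ if $|\partial_cG(y)|\ge3R$, and \emph{free} otherwise.
\end{definition}

\begin{lemma}\label{lem:regular}
If $y$ is not soft on $\Gamma$, then:
\begin{enumerate}
\item[(i)] every feasible $y+v$ with $v$ supported on $\Gamma$ and $G(y+v)\le G(y)+\delta$ has $\|v\|_2<R$;
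\item[(ii)] every free coordinate satisfies $R<y_c<1-R$;
\item[(iii)] the restriction of $\nabla^2G(y)-2tI$ to the free coordinates is positive-definite.
\end{enumerate}
In particular, the reference trajectory of an uncertified pair is soft on the interior coordinates of its block.
\end{lemma}

\begin{proof}
Statement (i) is the negation of (a). If (ii) fails, move the offending coordinate inward by $tR/2$. This raises $G$ by at most $3R\cdot tR/2+t^2R^2/8\le\delta$, so (b) holds.

If (iii) fails, there is a vector $v$ supported on the free coordinates with $\|v\|_2=R$ and $v^T\nabla^2G(y)v\le2tR^2$. Choose its sign so that $\nabla G(y)^Tv\le0$. The point $y+v$ is feasible by (ii), and~\eqref{eq:smooth} gives $G(y+v)-G(y)\le tR^2+R^3/6\le\delta$. So (a) holds.

Finally, (i) implies (C1) because $6h\le\delta$, and (iii) is (C2).
\end{proof}

The behavior of a near-optimal trajectory on different blocks is not independent, because the trajectory depends on all of $\xi$. The next theorem gives a product bound nonetheless, and gives it for all near-optimal trajectories at once.

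\begin{theorem}\label{thm:soft}
Let $\Gamma_1,\ldots,\Gamma_k$ be disjoint sets of at most $D$ coordinates each, such that no $f_i$ has arguments in two of them. The probability that some feasible $y$ with $G(y)\le\min G+k\delta$ is soft on every $\Gamma_j$ is at most
\begin{equation*}
\big(128\,kD^{3/2}t/\sigma\big)^k .
\end{equation*}
\end{theorem}

\begin{proof}
Suppose that such a $y$ exists, with vectors $v^1,\ldots,v^k$ as in Definition~\ref{def:soft}. Their effects on $G$ are additive, since no $f_i$ involves two of them. Thus $y+\sum_{j\in A}v^j$ is feasible and has cost at most $\min G+E$ for every $A\subseteq\{1,\ldots,k\}$, where $E=2k\delta=4ktR^2$. Consequently,
\begin{equation}\label{eq:zonotope}
y+\sum_{j=1}^k[0,1]\,v^j\subseteq\mathcal K_E .
\end{equation}

For each $j$ we define a deterministic weighted family $\mathcal T_j$ of pairs $(c,J)$, with $c\in\Gamma_j$ and $J$ an interval. Put $\rho=R/(4\sqrt D)$ and $\rho'=tR/4$. The family has members of two kinds, in which $q$ is an integer:
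\begin{itemize}
\item all pairs with $J=[q\rho,(q+1)\rho]\subseteq[0,1]$, each of weight $\omega=1/(2\sqrt D)$;
\item all pairs with $J=[q\rho',(q+1)\rho']\subseteq[0,2R]\cup[1-2R,1]$, each of weight $\omega=1$.
\end{itemize}
Say that $(c,J)$ is \emph{covered} if $J$ lies between $y_c$ and $y_c+v^j_c$.

We claim that the covered members of $\mathcal T_j$ have total weight at least $1$. In case (b), the segment from $y_c$ to $y_c+v_c^j$ has length $2\rho'$ and lies within $2R$ of $0$ or of $1$. It therefore covers a member of the second kind. In case (a), let $n_c$ be the number of covered members of the first kind with coordinate $c$. Then $|v^j_c|/\rho\le n_c+2$, so
\begin{equation*}
4\sqrt D\le\|v^j\|_2/\rho\le\Big(\sum_cn_c^2\Big)^{1/2}+2\sqrt D\le\sum_cn_c+2\sqrt D .
\end{equation*}
Thus $\sum_cn_c\ge2\sqrt D$, which proves the claim.

Let $Z$ be the sum of $\omega_1\cdots\omega_k$ over those tuples in $\mathcal T_1\times\cdots\times\mathcal T_k$ for which the event of Lemma~\ref{lem:box} occurs. By~\eqref{eq:zonotope}, that event occurs for every tuple of covered members. Hence $Z\ge1$ whenever $y$ exists. On the other hand, Lemma~\ref{lem:box} gives
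\begin{equation*}
\mathbb E Z\le\prod_{j=1}^k\;\sum_{(c,J)\in\mathcal T_j}\omega\,\frac{2E}{\sigma|J|}.
\end{equation*}
There are at most $D/\rho$ members of the first kind and $16D/t$ of the second. Each factor is therefore at most
\begin{equation*}
\frac D\rho\cdot\frac1{2\sqrt D}\cdot\frac{2E}{\sigma\rho}+\frac{16D}t\cdot\frac{2E}{\sigma\rho'}
=\frac{64\,kD^{3/2}t}\sigma+\frac{512\,kDR}{\sigma t}\le\frac{128\,kD^{3/2}t}\sigma .
\end{equation*}
Markov's inequality completes the proof.
\end{proof}

\section{Short-Horizon Algorithm}

Some blocks will be nearly degenerate, so we also need a solver that makes no use of certification.

\begin{definition}
A \emph{window problem} minimizes $F_I$ over $\prod_{i\in I}X_i$, where $|I|\ge2$, at most four of the $X_i$ are cells of mesh $h$, and the others equal $[0,1]^d$.
\end{definition}

\begin{lemma}\label{lem:window}
Let $0<\tau\le h$, and fix a window problem with $|I|\le L$. For every $\xi$, a feasible trajectory with cost within $\tau$ of the minimum can be computed in parallel time $(dL\log(1/\tau))^{O(1)}$. If the problem is $\sigma$-perturbed, the expected work is $(dL/(\sigma h))^{O(d)}\log(1/\tau)^{O(1)}$.
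\end{lemma}

\begin{proof}
We use meshes $\eta=h,h/2,h/4,\ldots$, and put $\theta=dL\eta^2$. For each pair of consecutive stages we maintain a list of cells of mesh $\eta$ in $X_i\times X_{i+1}\subseteq\mathbb R^{2d}$. Initially, all cells are listed.

Regard the corners of the listed cells as the edges of a layered graph. By dynamic programming, compute the least cost $V$ of a path in this graph, and the least cost of a path through each edge. If $\theta\le\tau$, return a cheapest path. Otherwise, keep the cells that have a corner lying on a path of cost at most $V+\theta$, and list all their $4^d$ subcells for the next mesh.

Fix a minimizer $w$, of cost $V^*$. We claim that every cell containing $(w_i,w_{i+1})$ is always listed. Suppose that this holds at mesh $\eta$. By Lemma~\ref{lem:round}(a), some rounding of $w$ has cost at most $V^*+\theta$, and its edges are corners of all those cells. Hence $V^*\le V\le V^*+\theta$, and all those cells are kept. This proves the claim at the next mesh, as well as the correctness of the output.

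To bound the size of the lists, fix $i$ and condition on all entries of $\xi$ except $\zeta=(\xi_i,\xi_{i+1})$. Write the least cost of a feasible trajectory with $(w_i,w_{i+1})=z$ as $\varphi(z)+\zeta^Tz$. Then $\varphi$ does not depend on $\zeta$. It is a minimum of functions whose second partial derivatives are at most $1$, so
\begin{equation*}
\varphi(z+\eta e_c)+\varphi(z-\eta e_c)-2\varphi(z)\le\eta^2
\end{equation*}
whenever both $z\pm\eta e_c$ are feasible, where $e_c$ is a unit coordinate vector.

Every kept cell has a corner $z$ with $\varphi(z)+\zeta^Tz\le V^*+2\theta$. For each coordinate $c$ of such a $z$ that is not at an end of its range,
\begin{equation*}
\varphi(z)-\varphi(z+\eta e_c)-2\theta\le\eta\zeta_c\le\varphi(z-\eta e_c)-\varphi(z)+2\theta .
\end{equation*}
This confines $\zeta_c$ to a fixed interval of length at most $\eta+4\theta/\eta\le5dL\eta$. Each coordinate has two end values and at most $1/\eta$ other grid values. By independence, the expected number of such $z$ is at most $(2+5dL/\sigma)^{2d}$, and each is a corner of at most $4^d$ cells.

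There are $O(\log(dL/\tau))$ meshes. At each of them, the graph is assembled by sorting and processed in $O(L)$ rounds of parallel minimization. The logarithm of the size of the graph is always $O(d\log(dL/\tau))$. Both bounds follow.
\end{proof}

\section{Parallel Algorithm}

Let $0<\eps\le1$. With an absolute integer constant $\kappa\ge2$ to be chosen below, set
\begin{equation*}
\Lambda=\Big\lceil\log_2\frac{64\,dN}{\sigma\eps}\Big\rceil,\qquad
k=\kappa d\Lambda,\qquad
\ell=2\Big\lceil\Big(\frac{10^4\,kd^{3/2}\Lambda^2}\sigma\Big)^2\Big\rceil,\qquad
t=\frac\sigma{256\,k(d\ell)^{3/2}} .
\end{equation*}
Define $R,\delta,h$ by~\eqref{eq:scales}, and put
\begin{equation*}
L=(k+2)\ell,\qquad \tau=4^{-\Lambda}h,\qquad Q=(1+1/h)^d .
\end{equation*}
Here $Q$ is the number of grid points per stage. These choices give $d\ell t\le1$, $dLh\le1$, and $\ell\sqrt t\ge6\Lambda$. The bound in Lemma~\ref{lem:decay} is therefore at most
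\begin{equation}\label{eq:gamma}
\gamma=4\cdot2^{-\Lambda}\le\frac\eps{16N}.
\end{equation}
Moreover, $L$ and $1/h$ are at most $(\kappa d\Lambda/\sigma)^{O(1)}$, so $\log_2Q=O(d(\Lambda+\log\kappa))$ with an absolute implied constant. We fix $\kappa$ large enough that
\begin{equation}\label{eq:kappa}
NQ^22^{-k}\le2^{-7d\Lambda}.
\end{equation}

The blocks are now the intervals $[j\ell,(j+1)\ell]$ contained in $[0,N]$. A \emph{run} is a union of $k$ consecutive blocks.

\begin{definition}
A run \emph{passes} if the following holds for all grid points $a,b$. Every trajectory from $a$ to $b$ on the run that is a concatenation of reference trajectories of $k$ uncertified pairs costs more than $5h$ above the cheapest grid trajectory from $a$ to $b$.
\end{definition}

This condition is decided by two shortest path computations over the $k$ blocks, one using all pairs and one using only the uncertified pairs.

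\begin{theorem}\label{thm:runs}
In a $\sigma$-perturbed problem, each run passes with probability at least $1-Q^22^{-k}$. If a run passes, then for every optimal trajectory on it there is a block at whose ends the trajectory has roundings that form a certified pair.
\end{theorem}

\begin{proof}
Suppose that the condition fails for $(a,b)$. The cheapest grid trajectory is $5h$-optimal by Lemma~\ref{lem:round}(b). So some concatenation $y$ of uncertified reference trajectories is $10h$-optimal, and $10h\le k\delta$. By Lemma~\ref{lem:regular}, $y$ is soft on the interior of each block. No $f_i$ involves two of these interiors. Theorem~\ref{thm:soft}, with $D=d\ell$, bounds the probability of this event by $2^{-k}$. A union bound over $(a,b)$ proves the first claim.

Now let $w$ be optimal on a run that passes. Round its end values and apply Lemma~\ref{lem:round}(b). This gives a $5h$-optimal rounding of $w$. On each block, replace it by the reference trajectory with the same ends. The cost does not increase, so it is at most $5h$ above that of the cheapest grid trajectory. Hence one of the $k$ pairs is certified.
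\end{proof}

Together with Lemma~\ref{lem:decay}, this says that the whole continuum of optimal trajectories on a passing run goes within $\gamma$ of a set of at most $kQ^2$ points. For fixed $d$ and $\sigma$, that number is polylogarithmic in $1/\gamma$.

The algorithm is as follows.
\begin{enumerate}
\item For every block and every pair of grid points, compute the reference trajectory and decide whether the pair is certified.
\item Test every run. If some run does not pass, minimize $F$ over the full grid of mesh $2^{-\Lambda}$ by an associative scan, return the result, and stop.
\item Solve every window problem with at most $L$ stages to accuracy $\tau$, using Lemma~\ref{lem:window}. Let $S_i$ be the set of values that the computed trajectories take at stage $i$.
\item Minimize $F$ over $S_0\times\cdots\times S_N$ by an associative scan, and return the result.
\end{enumerate}

We can now prove the main result.

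\begin{theorem}\label{thm:main}
For every chain problem and every $\xi$, the algorithm returns an $\eps$-minimizer in parallel time $(d\Lambda/\sigma)^{O(1)}$. If the problem is $\sigma$-perturbed, its expected work is
\begin{equation*}
N\,(d\Lambda/\sigma)^{O(d)} .
\end{equation*}
All implied constants are absolute.
\end{theorem}

\begin{proof}
We first prove correctness. If the algorithm stops in Step~2, its output is an $\eps$-minimizer by Lemma~\ref{lem:round}(a), since $d(N+1)4^{-\Lambda}\le\eps$. If there are fewer than $k$ blocks, the whole problem is one of the window problems, and $\tau\le\eps$. So assume that there is at least one run and that all runs pass.

Let $w^*$ be a global minimizer. It is optimal on every interval. Let $B_1,\ldots,B_q$ be, in order, the blocks at whose ends $w^*$ has roundings that form a certified pair. By Theorem~\ref{thm:runs}, every run contains one of them. Let $m_r$ and $m_r+1$ be the middle stages of $B_r$, and partition the stages into
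\begin{equation*}
I_0=[0,m_1],\qquad I_r=[m_r+1,m_{r+1}]\quad(0<r<q),\qquad I_q=[m_q+1,N].
\end{equation*}

For $0\le r\le q$, let $W_r$ be the union of $I_r$ with $B_r$ and $B_{r+1}$, omitting a block that does not exist. Since every run contains one of the $B_r$, we have $|W_r|\le(k+1)\ell+1\le L$. Consider the window problem on $W_r$ in which each end stage of these one or two blocks is confined to a cell containing the value of $w^*$ there. Step~3 solves this problem; call the result $y^r$.

On each of these blocks, $y^r$ is $\tau$-optimal, because the interior stages of the block are not confined to cells. The two points of the certified pair are corners of the chosen cells, so the end values of both $y^r$ and $w^*$ are within $h$ of them. By Lemma~\ref{lem:decay} and~\eqref{eq:gamma}, $y^r$ is within $\gamma$ of $w^*$ at the middle stages of these blocks.

Replace $y^r$ by $w^*$ on $I_r$. The result is still feasible for the window problem. At most two functions $f_i$ link $I_r$ to the rest of $W_r$, and each changes by at most $\gamma$. Hence
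\begin{equation*}
F_{I_r}(y^r)\le F_{I_r}(w^*)+\tau+2\gamma .
\end{equation*}
Let $\hat w$ agree with $y^r$ on $I_r$ for every $r$. Then $\hat w\in S_0\times\cdots\times S_N$. Each linking term $f_{m_r}$ differs by at most $\gamma$ between $\hat w$ and $w^*$. Since $\tau\le\gamma$ and $q+1\le N$,
\begin{equation*}
F(\hat w)\le F(w^*)+(q+1)(\tau+2\gamma)+q\gamma\le F(w^*)+4N\gamma\le F(w^*)+\eps .
\end{equation*}
The output of Step~4 is at least as good as $\hat w$.

We now bound the cost. Step~1 and the tests in Step~2 take $N(dLQ)^{O(1)}$ work and $(dL\log Q)^{O(1)}$ parallel time. The full-grid scan takes $O(N2^{7d\Lambda})$ work and $O(d\Lambda^2)$ parallel time. By Theorem~\ref{thm:runs} and~\eqref{eq:kappa}, it is executed with probability at most $2^{-7d\Lambda}$, so it contributes $O(N)$ to the expected work.

Each stage belongs to at most $S=L^2(1+LQ)^4$ window problems. This family of problems does not depend on $\xi$. Lemma~\ref{lem:window} and linearity of expectation therefore bound the expected work of Step~3 by $NS(dL/(\sigma h))^{O(d)}\Lambda^{O(1)}$, and the window problems are solved in parallel. Finally, $|S_i|\le S$ for every $\xi$, so Step~4 takes $O(NS^3)$ work and $O(\Lambda\log S)$ parallel time. Substituting $L,1/h\le(d\Lambda/\sigma)^{O(1)}$ and $Q,S\le(d\Lambda/\sigma)^{O(d)}$ gives the result.
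\end{proof}

\section{Newton Refinement}

It suffices to run the algorithm to an accuracy that is inverse polynomial in $N$. With high probability, Newton's method supplies all remaining digits.

\begin{theorem}\label{thm:newton}
Consider a $\sigma$-perturbed chain problem. Let $0<p<1$ and $\Lambda'=\log_2(4dN/(\sigma p))$. In expected work $N(d\Lambda'/\sigma)^{O(d)}$ and parallel time $(d\Lambda'/\sigma)^{O(1)}$, one can compute a point $w^0$ and a set of coordinates such that the following holds with probability at least $1-p$.

The global minimizer $w^*$ is unique, and the computed set consists exactly of its coordinates that lie at a bound. Newton's method on the other coordinates, started at $w^0$ with unit steps, has feasible iterates, passes the Riccati test at every iterate, and satisfies
\begin{equation*}
\|w^j-w^*\|_2\le2^{-2^j}\qquad(j\ge0).
\end{equation*}
\end{theorem}

\begin{proof}
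In this proof, put $D=d(N+1)$ and $t=p\sigma/(128D^{3/2})$, and define $R,\delta$ from this $t$ by~\eqref{eq:scales}. Use Theorem~\ref{thm:main}, with its own internal parameters, to compute a $\delta$-minimizer $y$. This has the stated cost, since $\log(1/\delta)=O(\Lambda')$. Return the set of coordinates pinned at $y$. Obtain $w^0$ from $y$ by setting each pinned coordinate to $0$ if its partial derivative is positive, and to $1$ otherwise.

Apply Theorem~\ref{thm:soft} with $G=F$, $k=1$, and $\Gamma_1$ the set of all coordinates. With probability at least $1-p$, no $\delta$-minimizer is soft. Assume this, and let $w^*$ be any minimizer.

By Lemma~\ref{lem:regular}(i), $\|w^*-y\|_2<R$. The pinned partial derivatives thus have the same signs at $w^*$ as at $y$. So $w^*$ and $w^0$ agree on the pinned coordinates, and $\|w^0-w^*\|_2<R$. By Lemma~\ref{lem:regular}(ii), the other coordinates of $w^*$ lie in $(0,1)$, so their partial derivatives vanish at $w^*$. Applying (ii) at $w^*$ shows that they lie in $(R,1-R)$.

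It follows that the Euclidean ball of radius $R$ about $w^*$ in these coordinates is feasible. It lies within $2R$ of $y$. By Lemma~\ref{lem:regular}(iii) and~\eqref{eq:smooth}, the restricted Hessian is at least $tI$ on this ball and is $1$-Lipschitz. Therefore a Newton step from a point of the ball satisfies
\begin{equation*}
\|w^{j+1}-w^*\|_2\le\|w^j-w^*\|_2^2/(2t).
\end{equation*}
Since $R/(2t)\le1/2$, the iterates stay in the ball and $\|w^j-w^*\|_2\le2t\,2^{-2^j}\le2^{-2^j}$. The iterates do not depend on the choice of $w^*$, so the minimizer is unique.
\end{proof}

Accuracy $\eps\le1/2$ in the trajectory thus requires $\lceil\log_2\log_2(1/\eps)\rceil$ further Riccati factorizations, regardless of $N$. In Example~\ref{ex:dual}, if no bound on the states or controls is active, each step is one dual-regularized LQR solve as in~\cite{source}. If the $f_i$ are quadratic, possibly indefinite, the first step returns the exact global minimizer.

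\section{Lower Bounds}

We consider deterministic algorithms that learn the problem functions by evaluating them and any of their derivatives, and that are correct on every instance. Both arguments use the classical device of hiding a bump where the algorithm has not looked~\cite{ny}.

\begin{theorem}\label{thm:lower}
For every $d$ there is $c_d>0$ with the following property. Let $\sigma\ge0$, and let $K$ be a positive integer with $c_dK^{-3}>d\sigma+2\eps/N$. Any algorithm that returns an $\eps$-minimizer of every chain problem makes at least $N(K^d-1)/2$ evaluations on the instance $f_i\equiv0$, for every $\xi$ with entries in $[0,\sigma]$.
\end{theorem}

\begin{proof}
Divide $[0,1]^d$ into $K^d$ equal cubes. Suppose that the algorithm makes fewer evaluations. Then more than $N/2$ of the $f_i$ are evaluated fewer than $K^d-1$ times. For each such $i$, the interior of some cube contains neither the first argument of an evaluation of $f_i$ nor stage $i$ of the output.

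Replace $f_i$ by a smooth nonpositive bump in its first argument, supported in that interior, of depth $c_dK^{-3}$. For small enough $c_d$, this respects the derivative bounds. The algorithm sees the same values and returns the same output. Moving these stages to the bottoms of their bumps lowers $F$ by at least $\frac N2(c_dK^{-3}-d\sigma)>\eps$, a contradiction.
\end{proof}

For fixed $d$ and small $\sigma+\eps/N$, this bound has order $N(\sigma+\eps/N)^{-d/3}$. Taking $\sigma=0$ shows that the perturbation is necessary. Taking $\eps\le N\sigma$ shows that the factor $N\sigma^{-O(d)}$ in Theorem~\ref{thm:main} is optimal up to the constant in the exponent.

Exact dynamics without an assumption such as that of Example~\ref{ex:flat} are much harder.

\begin{theorem}\label{thm:exact}
Consider scalar states and controls in $[0,1]$, with the exact dynamics
\begin{equation*}
x_0=0,\qquad x_1=b(u_0),\qquad x_{i+1}=1-(1-x_i)^2\quad(1\le i<N),
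\end{equation*}
where $b:[0,1]\to[0,1]$ is smooth and its first three derivatives are bounded by $1$. Let the cost be $-\sum_ix_i$ plus linear terms in all variables, with coefficients in $[0,1/10]$. Any algorithm that always returns controls with cost within $1/4$ of the optimum makes $\Omega(2^{N/3})$ evaluations on the instance $b\equiv0$, for every choice of these coefficients.
\end{theorem}

\begin{proof}
For an absolute constant $C$, any interval of length $C2^{-N/3}$ in $[0,1]$ supports an admissible bump $b$ of height $2^{1-N}$. Unless the algorithm makes $\Omega(2^{N/3})$ evaluations, some such interval avoids all evaluation points and the returned $u_0$. With that bump the output is unchanged, and all of its states are zero. Moving $u_0$ to the top of the bump gives
\begin{equation*}
x_N=1-(1-2^{1-N})^{2^{N-1}}\ge1-1/e .
\end{equation*}
This lowers the cost by at least $0.9(1-1/e)-0.1>1/4$.
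\end{proof}

By contrast, for any fixed penalty parameter and perturbation size, Theorem~\ref{thm:main} solves the dual-regularized version of the same problem in nearly linear expected work.

\section{Conclusion}

For fixed stage dimension, and after a small random perturbation of the linear costs, globally solving a nonconvex dual-regularized optimal control problem costs only a polylogarithmic factor more than one Riccati recursion. The method:
\begin{itemize}
\item returns a global $\eps$-minimizer for every realization of the perturbation;
\item takes expected work nearly linear in the horizon and parallel time polylogarithmic in it;
\item needs no convexity, controllability, rank, or second-order assumption;
\item with high probability, leaves only $O(\log\log(1/\eps))$ Newton steps after a preprocessing phase that does not depend on $\eps$.
\end{itemize}
We have not treated general hard path constraints, multiplier updates that depend on the perturbation, or exact controllable dynamics beyond Example~\ref{ex:flat}. Theorem~\ref{thm:exact} shows that an extension to exact constraints will require some additional assumption.

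\end{document}
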